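# A SHORT PROOF OF INSTANCE OPTIMAL IDENTITY TESTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples from an unknown distribution $q$ are needed to decide whether it equals a known discrete distribution $p$ or satisfies $\|p-q\|_1\ge\epsilon$? Valiant and Valiant answered this question for every $p$, up to constant factors in $\epsilon$ and in the sample size, in terms of a truncated $2/3$-norm of $p$. We give a short, self-contained proof of both directions of their theorem. For the upper bound, we show that a single Euclidean norm controls the fluctuations of their statistic, and we bound that norm by the triangle inequality. For the lower bound, we move mass between consecutive elements in sorted order, so that every alternative is a probability distribution at distance exactly $\epsilon$. Neither direction uses Poissonization. The constants are explicit, the tester is unchanged, and the lower bound is slightly stronger than the original one.

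**Key words.** Hypothesis testing, identity testing, instance optimal, second moment method

**AMS subject classifications.** 68Q32, 62G10

## 1. Introduction.

A program is advertised as drawing words according to a published frequency table, and you would like to check the claim by running it. The number of runs you need depends on the table: a few common words are easier to check than a long tail of rare ones. Which feature of the table sets the cost? In the *identity testing* problem we know a distribution $p$ on a finite or countable domain, and we receive $k$ independent samples from an unknown distribution $q$. A tester *succeeds* if it accepts with probability at least $2/3$ when $q=p$, and rejects with probability at least $2/3$ whenever $\|p-q\|_1\ge\epsilon$.

Valiant and Valiant [15] showed that the relevant feature is a truncated version of $\|p\|_{2/3}=(\sum_i p_i^{2/3})^{3/2}$. The purpose of this paper is to prove their theorem simply. Throughout, the domain is numbered so that $p_1\ge p_2\ge\cdots$. Elements of probability zero under $p$ are allowed, and are regarded as coming after all the others.

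**Definition 1.** *For $\eta>0$, let $s(\eta)$ be the least integer $s\ge1$ with $\sum_{i>s}p_i\le\eta$. Set*
$$p^{-\max}_{-\eta}=(p_2,\dots,p_{s(\eta)}),\qquad W(\eta)=\sum_{i=2}^{s(\eta)}p_i^{2/3}.$$

Thus $\|p^{-\max}_{-\eta}\|_{2/3}=W(\eta)^{3/2}$, and this quantity is non-increasing in $\eta$. By the minimality of $s(\eta)$,
$$\sum_{i\ge s(\eta)}p_i>\eta\qquad\text{whenever } s(\eta)\ge2. \tag{1}$$

The tester of [15] is the following.

> **The Valiant–Valiant Tester**
>
> Let $X_i$ count the occurrences of element $i$ among the $k$ samples. Put $s=s(\epsilon/8)$, $M=\{2,\dots,s\}$ and $S=\{i:i>s\}$. Reject if either of the following holds, and accept otherwise.
>
> 1. $\displaystyle\sum_{i\in M}\frac{(X_i-kp_i)^2-X_i}{p_i^{2/3}}>4k\sqrt{W(\epsilon/8)}$.
> 2. $\displaystyle\sum_{i\in S}X_i>\tfrac3{16}\epsilon k$.

We prove the main theorem of [15] in the following form.

**Theorem 2.** *For every distribution $p$ and every $\epsilon>0$, the tester above succeeds whenever*
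$$k\ge4800\cdot\max\left\{\frac1\epsilon,\ \frac{\|p^{-\max}_{-\epsilon/16}\|_{2/3}}{\epsilon^2}\right\}.$$
*Conversely, provided some distribution $q$ has $\|p-q\|_1\ge\epsilon$, every successful tester has*
$$k\ge\frac12\cdot\max\left\{\frac1\epsilon,\ \frac{\|p^{-\max}_{-\epsilon}\|_{2/3}}{\epsilon^2}\right\}.$$

The lower bound in [15, Theorem 2] has $p^{-\max}_{-2\epsilon}$ in place of $p^{-\max}_{-\epsilon}$, so it follows from this one. The proviso is implicit there, and it only excludes the vacuous problem, which is solved by always accepting. It holds whenever $\epsilon\le1$ and the domain has at least two elements, since the point mass on element 2 is at distance at least $1$ from $p$.

Each direction of the proof rests on one observation.

For the upper bound, [15] expands the variance of the first statistic into five sums. Each is compared with the squared mean by its own chain of inequalities, found with the help of an automatic inequality prover. We do not expand. All the fluctuations are controlled by the Euclidean norm of the vector $(q_ip_i^{-2/3})_{i\in M}$, and writing $q=p+(q-p)$ bounds this norm in one line.

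For the lower bound, [15] perturbs the probabilities independently and then normalizes. This requires a Hellinger estimate for mixtures of Poisson distributions, a simulation argument to return to $k$ samples, a bound on the distance that survives normalization, and amplification of the success probability. We instead move mass within the pairs $(1,2),(3,4),\dots$, which removes all four steps. A pair can move only as much mass as its smaller member allows. Because the probabilities are sorted, the resulting losses telescope, and together they cost at most the contribution of element 1. This is precisely the element that the theorem omits.

### 1.1. Related work.

Batu et al. [3] gave the first sublinear identity tester for general $p$, and Paninski [14] proved the tight lower bound for uniform $p$. From [15] we keep the tester, the split into cases in Proposition 5, the two estimates in (3), and the perturbation sizes $\min\{p_i,\alpha p_i^{2/3}\}$ with the way their fourth powers are summed. Everything we need about them is proved below. The characterization of inequalities in [15] is a separate result, which we neither use nor reprove.

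Diakonikolas and Kane [8] and Balakrishnan and Wasserman [2] gave testers with simpler analyses, at the cost of logarithmic factors. For the sharp upper bound, [2] follows the argument of [15]. Chhor and Carpentier [7] obtained the local rates for all $L_t$ distances with $1\le t\le2$. They use several cutoff indices, separate priors for the bulk and the tail, and reductions between three sampling models. Blais, Canonne and Gur [4] gave different bounds in terms of a $K$-functional.

Canonne [5] asked for a characterization with no constant-factor loss in $\epsilon$. Zhang [16] gives one at every confidence level, and surveys several manuscripts from 2026 that treat constant confidence. Those results are sharper than Theorem 2. In particular, [16, Corollary 3] gives the lower bound with a tail of mass only $\epsilon/2$ removed, in our normalization. The route is also considerably longer: it passes through Poissonization, an exponential inequality for a different tester, and a convex program that is then compared with the $2/3$-norm. A second proof in [16] calls the Valiant–Valiant tester as a subroutine.

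Our tools are standard. The decomposition in Section 2 is Hoeffding's [10], and Kim [12] used it with general weights to obtain worst-case optimal identity testers without Poissonization. Variance bounds through Euclidean norms appear in [1, 6], and with $2/3$-power weights in the work of Lam-Weil, Carpentier and Sriperumbudur [13] on closeness testing. Section 4 uses Ingster's second moment method [11]; see [9] for an exposition that includes identity testing. Pairs with opposite random signs were used by Paninski [14] for uniform $p$, and they are one ingredient of the second lower bound in [16] for general $p$. Our contribution is the short route from these tools to the full theorem, through Lemma 4 and Proposition 7.

### 1.2. Organization.

Section 2 proves an inequality for chi-squared statistics with arbitrary weights. Section 3 applies it to the tester. Section 4 proves the lower bound and can be read independently of the other two.

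## 2. An inequality for weighted chi-squared statistics.

Fix a finite set $M$ of domain elements with weights $w_i>0$, and draw $k$ samples from $q$. Write $\Delta=q-p$ and
$$Z=\sum_{i\in M}w_i\big[(X_i-kp_i)^2-X_i\big],\qquad D=\sum_{i\in M}w_i\Delta_i^2,\qquad V=\Big(\sum_{i\in M}w_i^2q_i^2\Big)^{1/2}.$$
The next lemma says that $Z$ is close to $k^2D$ once $V$ is small compared with $kD$.

**Lemma 3.** *We can write $Z=k^2D+N+R$, where $-2kV\le R\le kV$ always, and*
$$E[N^2]\le4k^3VD+2k^2V^2. \tag{2}$$

*Proof.* Let $\langle u,v\rangle=\sum_{i\in M}w_iu_iv_i$. Let $Y_a$ be the indicator vector of the $a$th sample, and let $\xi_a=Y_a-q$. The vectors $\xi_a$ are independent and have mean zero. We have $X-kp=k\Delta+\sum_a\xi_a$ and $\sum_{i\in M}w_iX_i=\sum_a\langle Y_a,Y_a\rangle$, so
$$Z=k^2D+\underbrace{2k\sum_a\langle\Delta,\xi_a\rangle+2\sum_{a<b}\langle\xi_a,\xi_b\rangle}_{N}+\underbrace{\sum_a\big(\langle q,q\rangle-2\langle q,Y_a\rangle\big)}_{R}.$$
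Since $w_iq_i\le V$ for all $i\in M$, both $\langle q,Y_a\rangle$ and its mean $\langle q,q\rangle$ lie in $[0,V]$. This gives the bounds on $R$.

Any two distinct terms of $N$ are orthogonal, because some $\xi_a$ occurs in exactly one of them. Also $E\langle u,\xi_a\rangle^2\le E\langle u,Y_a\rangle^2$ for every fixed $u$, because a variance is at most a second moment. Applying this once to the linear terms and twice to the quadratic terms gives
$$E\langle\Delta,\xi_a\rangle^2\le\sum_{i\in M}q_iw_i^2\Delta_i^2\le VD,\qquad E\langle\xi_a,\xi_b\rangle^2\le E\langle Y_a,Y_b\rangle^2=V^2.$$
Summing over the $k$ linear terms and the $\binom k2$ quadratic terms yields (2). ∎

## 3. The instance-optimal tester.

### 3.1. Definitions.

Let $s$, $M$ and $S$ be as in the tester. Define $Z$, $D$ and $V$ as in Section 2 with $w_i=p_i^{-2/3}$, and abbreviate
$$W=W(\epsilon/8),\qquad A=W(\epsilon/16)\ge W.$$
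The first condition of the tester then reads $Z>4k\sqrt W$. The assumption on the sample size says that $k\ge4800/\epsilon$ and $k\ge4800A^{3/2}/\epsilon^2$. We write $q(S)=\sum_{i\in S}q_i$.

### 3.2. Analysis of the tester.

In view of Lemma 3, it remains to compare $V$ and the threshold with $D$.

**Lemma 4.** *If $\sum_{i\in M}|\Delta_i|\ge\epsilon/8$, then $V$ and $\sqrt W$ are both at most $192A^{3/2}D/\epsilon^2$.*

*Proof.* The set $M$ is nonempty, so $s\ge2$. We have
$$\frac\epsilon8\le\sum_{i\in M}|\Delta_i|\le\sqrt{AD}\qquad\text{and}\qquad\frac\epsilon{16}\le\sum_{i=s}^{s(\epsilon/16)}p_i\le p_s^{1/3}A. \tag{3}$$
The first estimate is Cauchy–Schwarz, together with $W\le A$. The second uses (1) and the definition of $s(\epsilon/16)$ on the left, and $p_i\le p_s^{1/3}p_i^{2/3}$ for $i\ge s$ on the right.

Put $t=8\sqrt{AD}/\epsilon$. Then (3) gives $t\ge1$ and $p_s^{-1/3}\sqrt D\le2t\sqrt A$. Now $V$ is the Euclidean norm of the vector with entries $p_i^{1/3}+\Delta_ip_i^{-2/3}$ for $i\in M$, and $p_i\ge p_s$ on $M$. By the triangle inequality,
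$$V\le\sqrt W+p_s^{-1/3}\sqrt D\le(1+2t)\sqrt A\le3t^2\sqrt A=\frac{192A^{3/2}D}{\epsilon^2}.$$
The same chain bounds $\sqrt W$. ∎

The upper bound of Theorem 2 now follows from Chebyshev's inequality.

**Proposition 5.** *The tester succeeds if $k\ge4800\max\{1/\epsilon,\ A^{3/2}/\epsilon^2\}$.*

*Proof.* The count in condition 2 is binomial, with mean $kq(S)$ and variance at most $kq(S)$.

Suppose that $q=p$. Then $q(S)\le\epsilon/8$, so condition 2 holds with probability at most
$$\frac{\epsilon k/8}{(\epsilon k/16)^2}=\frac{32}{\epsilon k}<\frac19.$$
If $M$ is empty, condition 1 never holds. Otherwise $D=0$ and $V=\sqrt W>0$. By Lemma 3, condition 1 then requires $N>3kV$, which has probability at most $2/9$. Hence the tester accepts with probability at least $2/3$.

Suppose next that $\|p-q\|_1\ge\epsilon$ and $q(S)\ge\epsilon/4$. The threshold in condition 2 is then at most $3/4$ of the mean. So that condition fails with probability at most $16/(kq(S))\le64/(\epsilon k)<1/3$.

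Suppose finally that $\|p-q\|_1\ge\epsilon$ and $q(S)<\epsilon/4$. Since the entries of $\Delta$ sum to zero, $\sum_{i\ne1}|\Delta_i|\ge\epsilon/2$. The set $S$ contributes at most $p(S)+q(S)\le3\epsilon/8$ to this sum, so $M$ contributes at least $\epsilon/8$. In particular $D>0$, and Lemma 4 shows that $V$ and $\sqrt W$ are at most $kD/25$. If condition 1 fails, then
$$N\le4k\sqrt W+2kV-k^2D\le-\tfrac{19}{25}k^2D.$$
By (2), this has probability at most
$$\frac{4/25+2/625}{(19/25)^2}=\frac{102}{361}<\frac13.\qquad∎$$

## 4. Lower bounds.

We first bound the number of samples needed to detect arbitrary transfers of mass within consecutive pairs. We then choose the sizes of the transfers.

**Lemma 6.** *Let $0<d_j\le p_{2j}$ for $j=1,\dots,m$, with $2\sum_jd_j=\epsilon$. Every successful tester with $k$ samples satisfies*
$$2k^2\sum_{j=1}^m\frac{d_j^4}{p_{2j}^2}\ge\frac14.$$

*Proof.* For $\sigma\in\{-1,1\}^m$, let $q^\sigma$ agree with $p$ except that
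$$q^\sigma_{2j-1}=p_{2j-1}+\sigma_jd_j,\qquad q^\sigma_{2j}=p_{2j}-\sigma_jd_j\qquad(j=1,\dots,m).$$
Since $d_j\le p_{2j}\le p_{2j-1}$, each $q^\sigma$ is a distribution, and its distance from $p$ is exactly $\epsilon$. For uniformly random $\sigma$, let
$$L(x_1,\dots,x_k)=E_\sigma\prod_{a=1}^k\frac{q^\sigma_{x_a}}{p_{x_a}}$$
be the likelihood ratio of the mixture. Let $\phi\in[0,1]$ be the probability that the tester rejects given the samples, and let $E_p$ denote expectation over $k$ samples from $p$. Since $E_pL=1$, the success of the tester and Cauchy–Schwarz give
$$\tfrac13\le E_p[L\phi]-E_p[\phi]=E_p\big[(L-1)(\phi-\tfrac12)\big]\le\tfrac12\sqrt{E_p[L^2]-1}.$$
Hence $E_p[L^2]\ge13/9>e^{1/4}$.

To bound $E_p[L^2]$ from above, let $\tau$ be an independent copy of $\sigma$. The perturbations sum to zero, so
$$0\le\sum_{i:\,p_i>0}\frac{q_i^\sigma q_i^\tau}{p_i}=1+\sum_j\sigma_j\tau_jb_j,\qquad\text{where}\quad b_j=\frac{d_j^2}{p_{2j-1}}+\frac{d_j^2}{p_{2j}}\le\frac{2d_j^2}{p_{2j}}.$$
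Using the independence of the samples, then $1+x\le e^x$, and then $\cosh x\le e^{x^2/2}$, we obtain
$$E_p[L^2]=E_{\sigma,\tau}\Big(1+\sum_j\sigma_j\tau_jb_j\Big)^k\le\prod_j\cosh(kb_j)\le\exp\Big(2k^2\sum_j\frac{d_j^4}{p_{2j}^2}\Big).$$
Comparing the two bounds proves the lemma. ∎

The next proposition completes the proof of Theorem 2.

**Proposition 7.** *If some distribution is at distance at least $\epsilon$ from $p$, then every successful tester has $k\ge\frac12\max\{1/\epsilon,\ W(\epsilon)^{3/2}/\epsilon^2\}$.*

*Proof.* Mixing the given distribution with $p$ produces a $q$ with $\|p-q\|_1=\epsilon$. The laws of $k$ samples from $p$ and from $q$ have total variation distance at most $k\epsilon/2$, and success requires this distance to be at least $1/3$. So $k\ge2/(3\epsilon)$.

For the second term, let $s=s(\epsilon)$. We may assume $s\ge2$, since otherwise $W(\epsilon)=0$. Put
$$\alpha=\frac{\epsilon}{W(\epsilon)},\qquad\delta_i=\min\{p_i,\ \alpha p_i^{2/3}\}.$$
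If $p_s\ge\alpha^3$, then $\delta_i=\alpha p_i^{2/3}$ for all $i\le s$, and $\sum_{i=2}^s\delta_i=\epsilon$. Otherwise $\delta_i=p_i$ for all $i\ge s$, and $\sum_{i\ge s}\delta_i>\epsilon$ by (1). In either case there is a least integer $n$ with $\sum_{i=2}^n\delta_i\ge\epsilon$, and then $\delta_n>0$. Let $m=\lfloor n/2\rfloor$. The $\delta_i$ are non-increasing, so
$$2\sum_{j=1}^m\delta_{2j}\ge\sum_{i=2}^n\delta_i\ge\epsilon.$$
By scaling down, we may therefore choose $0<d_j\le\delta_{2j}$ with $2\sum_jd_j=\epsilon$. These satisfy $d_j\le p_{2j}$ and $d_j^3\le\alpha^3p_{2j}^2$, so Lemma 6 gives
$$\frac14\le2k^2\alpha^3\sum_jd_j=\frac{k^2\epsilon^4}{W(\epsilon)^3}.$$
That is, $k\ge W(\epsilon)^{3/2}/(2\epsilon^2)$. ∎
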